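# Exact Error Orders and a Third-Moment Criterion for Noisy Consensus Over Time-Varying Balanced Networks of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li and Zhang proved that a stochastic approximation protocol reaches average-consensus on each finite, balanced, jointly connected network with noisy links. We determine when, and how fast, consensus holds uniformly over networks of all sizes, including countably infinite ones. The digraphs are deterministic and balanced, weighted degrees are at most 1, gains are at most 1/2, and every cut collects a fixed positive weight in each of a given sequence of time windows. Initial deviations and noises have bounded second-moment operators and are orthogonal across time. (A) For arbitrary windows and gains, we find the worst-case mean square error up to constants, and a necessary and sufficient condition for uniform average-consensus. For windows of length of order $t^\beta$, $0\le\beta<1/2$, the optimal uniform rate of convergence to the consensus value is $t^{-(1-2\beta)/5}$. (B) For equal windows, nonincreasing gains, and i.i.d. initial states and noises, the disagreement vanishes almost surely, uniformly over the networks, if and only if both distributions have finite third moments and the gains satisfy an explicit logarithmic condition. The same criterion decides whether all infinite networks converge almost surely to the exact mean.**

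***Index Terms*—Average-consensus, communication noises, large-scale networks, stochastic approximation, time-varying topologies.**

## I. Introduction

Average-consensus protocols let a group of agents compute the mean of their data by local communication. On balanced digraphs with ideal channels, weighted averaging is enough [2]. With noisy channels, a constant gain makes the state average wander without bound, and decreasing gains were introduced to prevent this [3], [4].

For time-varying topologies, the basic result is due to Li and Zhang [1, Theorems 4.2 and 4.3]. Suppose that the digraphs are balanced and uniformly jointly connected, and that the gains are regularly decreasing, square summable and not summable. Then all states converge, in mean square and almost surely, to an unbiased estimate of the initial average. Huang [5] obtained mean square consensus without balance. Chen *et al.* [6] allowed connectivity windows of length $t^\beta$. They showed that $\beta=1/2$ is critical and that, below it, the best worst-case decay of the disagreement is $t^{-(1-2\beta)}$. Li and Wang [7] treated random graphs and multiplicative noises.

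These theorems fix the number $N$ of agents. Their estimates deteriorate as $N$ grows, and the optimal gains of [6] depend on $N$. The effect of size on noisy averaging over fixed graphs is studied in [8]–[10]. For noiseless averaging of random data over a fixed underlying graph, size-independent estimates and limit theorems on infinite graphs are due to Garin and Zampieri [11], Gantert and Vilkas [12], and Elboim, Peres and Peretz [13]. These works leave open what one gain sequence can guarantee when the links are noisy, the topology switches and the size is unknown.

We answer this question for the protocol of [1], under Assumptions B1)–B3) below on balance, cut weights and second moments. The contributions are the following.

i) We bound the worst-case error of an agent from both sides, for every size bound $N\ge6$, every window sequence and every gain sequence in $(0,1/2]$. The mean square theorem of [1] becomes a necessary and sufficient condition. Its conclusion is uniform in $N\le\infty$, and the gains need no regularity.

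ii) For windows of length of order $t^\beta$, $\beta<1/2$, the optimal size-independent rate of convergence to the consensus value is $t^{-(1-2\beta)/5}$. For equal windows and nonincreasing gains, the worst-case mean square disagreement has order
$$\Big(1+\sum_{s<t}a^2(s)\Big)\Big(1+\sum_{s<t}a(s)\Big)^{-1/2}.$$

iii) For equal windows, nonincreasing gains and i.i.d. inputs, we characterize uniform almost sure consensus. Under the step rule of [1], second moments suffice on each finite network, but the convergence is uniform exactly when third moments are finite.

Our estimate of the transition matrices uses Nash's method [14], which has been applied to time-varying chains in [15], [16]. We combine it with the sorted-gap argument of Nedić *et al.* [17] and the accumulated cut flows of Touri and Nedić [18]. The truncation in Section IV is of Fuk–Nagaev type [19], and the link between moments and series of tail probabilities goes back to Baum and Katz [20]. For necessity, we construct a switching network in which one agent samples independent regions in turn.

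Section II sets up the model. Sections III and IV treat mean square and almost sure consensus. Section V gives examples, and Section VI concludes.

We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_S$ for the indicator of $S$, $\|\cdot\|$ for the Euclidean norm, and $x_+=\max\{x,0\}$. Time intervals are sets of integers. The relation $f\asymp g$ means that $f/g$ lies between two positive constants. Constants $c,C>0$ may change from line to line and never depend on the network or its size.

## II. Problem Formulation

### A. Graphs and Cuts

The agent set $\mathcal V$ has $N\ge2$ elements. It may be countably infinite, in which case $N=\infty$ and $1/N=0$. A *network* is a deterministic sequence of weighted digraphs on $\mathcal V$, with adjacency matrices $\mathcal A(t)=[a_{ij}(t)]$, $a_{ij}(t)\ge0$, $a_{ii}(t)=0$, and Laplacians $L(t)$.

A *cut* is a finite, nonempty, proper subset $S\subset\mathcal V$. For a nonnegative matrix $A$, put
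$$A[S]=\sum_{i\in S,\ j\notin S}A_{ij}.$$
If each row sum of $A$ is finite and equals the corresponding column sum, then $A[S]=A^T[S]$.

Fix integers $0=T_0<T_1<\cdots$ and a number $\kappa\in(0,1/3]$. The intervals $I_m=[T_m,T_{m+1})$ are the *windows*. Let $\Gamma$ be the class of networks, of all sizes, that satisfy the following assumptions.

**B1)** $\sum_ja_{ij}(t)=\sum_ja_{ji}(t)\le1$ for all $i$ and $t$.

**B2)** $\sum_{t\in I_m}\mathcal A(t)[S]\ge\kappa$ for every $m$ and every cut $S$.

### B. Consensus Protocol

As in [1], agent $i$ measures $x_j(t)+w_{ji}(t)$ and updates its state by
$$x_i(t+1)=x_i(t)+a(t)\sum_ja_{ij}(t)\big(x_j(t)+w_{ji}(t)-x_i(t)\big).\tag{1}$$
Throughout, the gains are deterministic and $0<a(t)\le1/2$. Write $x_i(0)=\theta+\zeta_i$, where $\theta$ is a constant. We call the variables $\zeta_i$ and $w_{ji}(t)$ the *inputs*. Fix $\rho,\sigma>0$.

**B3)** The noises have mean zero, $E[\zeta_kw_{ji}(t)]=0$, and $E[w_{lk}(s)w_{ji}(t)]=0$ for $s\ne t$. For all finitely supported real coefficients,
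$$E\Big(\sum_ic_i\zeta_i\Big)^2\le\rho^2\sum_ic_i^2,\qquad E\Big(\sum_{i,j}c_{ji}w_{ji}(t)\Big)^2\le\sigma^2\sum_{i,j}c_{ji}^2 .$$

When $N=\infty$, induction on $t$ shows that the series in (1) converges absolutely in mean square, and hence almost surely.

*Remark 1:* The setting of [1] fits this model. Bounded weights can be normalized as in B1) by rescaling the gain. If the symmetrized union graph of each window has algebraic connectivity at least $\lambda$, then testing with $\mathbf 1_S-|S|\mathbf 1/N$ gives B2) with $\kappa=\min\{\lambda/2,1/3\}$. On a finite network, deterministic initial states and martingale difference noises with bounded second moments satisfy B3). If finitely many gains exceed $1/2$, one restarts at a later window, with a new $\rho$.

*Remark 2:* Uncorrelated sensor errors and link noises satisfy B3) with constants independent of $N$. For deterministic initial states, B3) requires $\|\zeta\|\le\rho$. Some such restriction is unavoidable. If the two halves of a ring start at $+1$ and $-1$, some agents receive no information from the other half for about $N/4$ steps.

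Put $P(t)=I-a(t)L(t)$. This matrix is doubly stochastic, with diagonal entries at least $1-a(t)\ge1/2$. Let
$$\Phi(t,s)=P(t-1)\cdots P(s),\qquad \Phi(s,s)=I,\qquad \Psi(t,s)=\Phi(t,s)-J,$$
where $J=\mathbf 1\mathbf 1^T/N$ for finite $N$ and $J=0$ otherwise.

Let $\bar x(t)$ be the state average if $N<\infty$, and let $\bar x(t)=\theta$ if $N=\infty$. Define $\delta_i(t)=x_i(t)-\bar x(t)$ and $\xi_i(t)=\sum_ja_{ij}(t)w_{ji}(t)$. Then
$$\delta(t+1)=P(t)\delta(t)+a(t)(I-J)\xi(t),\tag{2}$$
$$\delta(t)=\Psi(t,0)\zeta+\sum_{s=0}^{t-1}a(s)\Psi(t,s+1)\xi(s).\tag{3}$$
By B1) and B3), $E(c^T\xi(t))^2\le\sigma^2\|c\|^2$. For finite $N$, the increments $a(t)\mathbf 1^T\xi(t)/N$ of $\bar x$ are centered and orthogonal. Hence, for every $N$,
$$E\big(\bar x(t')-\bar x(t)\big)^2\le\frac{\sigma^2}{N}\sum_{s=t}^{t'-1}a^2(s),\qquad t'\ge t.\tag{4}$$

*Definition 2.1:* Let $\Delta_N(t)$ be the supremum of $E\delta_i^2(t)$ over networks in $\Gamma$ with at most $N$ agents, inputs satisfying B3), and agents $i$. The protocol achieves *uniform mean square weak consensus* if $\Delta_\infty(t)\to0$.

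It achieves *uniform mean square average-consensus* if, for every network in $\Gamma$ and all inputs satisfying B3), there is a square integrable $x^*$ with $Ex^*=E\bar x(0)$, and
$$\Delta^*(t):=\sup E\big(x_i(t)-x^*\big)^2\to0 .$$
This supremum is over all these networks, inputs and agents.

## III. Mean Square Consensus

Let $\mu_m=\min_{t\in I_m}a(t)$, and mark one instant of $I_m$ at which this minimum is attained. Put $b(t)=a(t)$ at marked instants and $b(t)=0$ elsewhere. Define
$$\nu(t)=\sum_{s=0}^{t-1}b(s),\qquad G_\lambda(u)=\frac{e^{-\lambda u}}{\sqrt{1+u}},\qquad K=\frac{11}{\sqrt\kappa},$$
$$R_\lambda(t)=\rho^2G_\lambda(\nu(t))+\sigma^2\sum_{s=0}^{t-1}a^2(s)\,G_\lambda\big(\nu(t)-\nu(s+1)\big).$$

*Theorem 3.1:* Under B1)–B3), there are absolute constants $c_0,C_0>0$ such that, for $6\le N\le\infty$ and $t\ge0$,
$$c_0\,R_{C_0/N^2}(t)\le\Delta_N(t)\le K\,R_{\kappa/(4N^2)}(t).\tag{5}$$
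In particular, $c_0R_0(t)\le\Delta_\infty(t)\le KR_0(t)$. The upper bound holds for all $N\ge2$. The lower bound remains true if only finite undirected networks and independent inputs are admitted.

We prepare the proof with two lemmas. For a doubly stochastic $M$ and a square summable $f$, set
$$D_M(f)=\|f\|^2-\|Mf\|^2=\frac12\sum_{i,j}(M^TM)_{ij}(f_i-f_j)^2.\tag{6}$$

*Lemma 3.1:* Let $P_1,\dots,P_l$ be doubly stochastic, with diagonal entries at least $1/2$. Suppose $\sum_vP_v[S]\ge1$ for every cut $S$, and put $M=P_l\cdots P_1$. If $p$ is a probability vector and $y=\|p\|^2-1/N$, then
$$D_M(p)\ge\max\Big\{\frac{3y^3}{128},\ \frac{3y}{4N^2}\Big\}.$$

*Proof:* *Step 1:* We show that $D_M(\mathbf 1_S)\ge3/16$ for every cut $S$.

Let $f_0=\mathbf 1_S$ and $f_v=P_vf_{v-1}$. The entries of $f_v$ lie in $[0,1]$ and sum to $|S|$. Thus
$$e_v:=|S|-\|f_v\|^2=\sum_if_v(i)\big(1-f_v(i)\big).$$
Moreover, $e_v-e_{v-1}=D_{P_v}(f_{v-1})\ge0$ and $e_l=D_M(\mathbf 1_S)$.

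Suppose first that $|f_v(i)-\mathbf 1_S(i)|>1/4$ for some $v$ and $i$, and take the least such $v$. This deviation is at most $\frac14(P_v)_{ii}+1-(P_v)_{ii}\le5/8$. Hence $e_l\ge e_v\ge3/16$.

Otherwise, $f_v(i)-f_v(j)\ge1/2$ for all $v$, $i\in S$ and $j\notin S$. For $i\ne j$ we have $(P_v^TP_v)_{ij}\ge\big((P_v)_{ij}+(P_v)_{ji}\big)/2$. By (6), $e_v-e_{v-1}\ge P_v[S]/4$, and so $e_l\ge1/4$.

*Step 2:* Let $p_{(1)}\ge p_{(2)}\ge\cdots$ be the decreasing rearrangement of $p$. Let $S_k$ be nested sets carrying the $k$ largest entries, and put $d_k=p_{(k)}-p_{(k+1)}$ for $k<N$. Then $p-\sum_kd_k\mathbf 1_{S_k}$ is a constant vector.

For fixed $i,j$, the nonzero differences $\mathbf 1_{S_k}(i)-\mathbf 1_{S_k}(j)$ all have the same sign. Therefore (6) and Step 1 give
$$D_M(p)\ge\sum_kd_k^2\,D_M(\mathbf 1_{S_k})\ge\frac3{16}H,\qquad H:=\sum_kd_k^2 .$$

We may assume $y>0$. For every integer $1\le m\le N$,
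$$y\le p_{(1)}-\frac1N\le\frac1m-\frac1N+\sqrt{(m-1)H}.$$
Choose $m=\min\{N,\lceil2/y\rceil\}$. Then $1/m-1/N\le y/2$ and $m-1\le2/y$, so $H\ge y^3/8$. For finite $N$ we also have $y\le N(p_{(1)}-p_{(N)})^2/4\le N^2H/4$. These two bounds on $H$ prove the lemma. □

*Lemma 3.2:* Consider a network in $\Gamma$, let $s\le t$, and put $u=\nu(t)-\nu(s)$. Then
$$\sum_j\Psi_{ij}^2(t,s)\le KG_{\kappa/(4N^2)}(u),\qquad |\Psi_{ij}(t,s)|\le\frac K{\sqrt{1+u}}.\tag{7}$$

*Proof:* Call an interval a *round* if $\nu$ increases by at least $1+1/\kappa$ over it. A round meets at most two windows that it does not contain, and each contributes at most $1/2$. The windows inside it therefore satisfy $\sum\mu_m\ge1/\kappa$. By B2), Lemma 3.1 applies to the matrices $P(v)$ of a round. It also applies to their transposes in reverse order.

Over the shortest round with a given starting point, $\nu$ increases by at most $3/2+1/\kappa\le3/(2\kappa)$. Hence $[s,t)$ contains $n=\lfloor2\kappa u/3\rfloor$ disjoint rounds, and
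$$1+n\ge\max\{1,2\kappa u/3\}\ge\kappa(1+u)/2 .\tag{8}$$

Propagate a coordinate vector through the factors of $\Phi(t,s)$ or of its transpose. The quantity $y=\|p\|^2-1/N$ starts at most at $1$ and never increases. By Lemma 3.1, each round raises $y^{-2}$ by at least $3/64$ and multiplies $y$ by at most $e^{-3/(4N^2)}$. After $\lfloor n/2\rfloor$ rounds,
$$y\le\sqrt{128/3}\,(1+n)^{-1/2}.\tag{9}$$
The remaining rounds contribute a factor at most
$$e^{-3n/(8N^2)}\le e^{3/32}e^{-\kappa u/(4N^2)}.$$
The final value of $y$ is the squared norm of a column or row of $\Psi(t,s)$. Since $e^{3/32}\sqrt{256/3}<11$, (8) gives the first bound.

For the second, write $\Psi(t,s)=\Psi(t,v)\Psi(v,s)$, with $\lfloor n/2\rfloor$ rounds on each side of $v$. Apply (9) to a row of the first factor and a column of the second, and use the Cauchy–Schwarz inequality and (8). □

*Proof of Theorem 3.1:* The terms of (3) are orthogonal, so B3) and (7) give the upper bound.

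For the lower bound, let $N$ be finite and $n=\lfloor N/2\rfloor\ge3$. Take the circular ladder $\mathbb Z_n\times\{0,1\}$, with undirected links of weight $1/3$. The rungs are always present, and the links of the two rings are present only at marked instants. This network is in $\Gamma$. Take independent centered inputs with variances $\rho^2$ and $\sigma^2$. Then the $\xi_i(s)$ are independent, with variances at least $\sigma^2/9$.

Fix $s\le t$ and put $u=\nu(t)-\nu(s)$. The nonconstant Fourier modes that are constant on each rung are eigenvectors of $\Psi(t,s)$, with eigenvalues
$$\Lambda_j=\prod_{v=s}^{t-1}\Big(1-\tfrac23b(v)\big(1-\cos(2\pi j/n)\big)\Big),\qquad1\le j<n.$$
Since $1-x\ge e^{-2x}$ on $[0,2/3]$, we have $\Lambda_j^2\ge e^{-53uj^2/n^2}$. By symmetry all rows of $\Psi(t,s)$ have the same squared norm, which is at least $(2n)^{-1}\sum_j\Lambda_j^2$.

Keep the indices $j\le\max\{1,\lfloor(n-1)/\sqrt{1+u}\rfloor\}$. There are at least $(n-1)/(2\sqrt{1+u})$ of them, and each satisfies $uj^2/n^2\le1+u/n^2$. As $n\ge N/3$, the squared row norm is at least $(e^{-53}/6)\,G_{477/N^2}(u)$. Substituting in (3) gives the lower bound. Letting $N\to\infty$ gives the remaining case. □

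*Theorem 3.2:* Under B1)–B3), protocol (1) achieves uniform mean square average-consensus if and only if
$$\sum_{m=0}^\infty\min_{t\in I_m}a(t)=\infty,\qquad\sum_{t=0}^\infty a^2(t)<\infty.\tag{10}$$
In that case $E(x^*-\bar x(0))^2\le\sigma^2N^{-1}\sum_ta^2(t)$, and
$$\Delta^*(t)\asymp R_0(t)+\sigma^2\sum_{s\ge t}a^2(s),\tag{11}$$
with constants depending only on $\kappa$. On infinite networks, $x^*=\theta$.

*Proof:* Assume (10). By (4), $\bar x(t)$ has a mean square limit $x^*$ with the required mean and the stated bound. Orthogonality gives
$$E\big(x_i(t)-x^*\big)^2=E\delta_i^2(t)+E\big(x^*-\bar x(t)\big)^2 .$$
The upper bound in (11) follows from (4) and (5), and (5) also gives $\Delta^*\ge c_0R_0$.

Next take two agents permanently joined by an undirected link of weight 1, with independent noises of variance $\sigma^2$. For this network (4) is an equality, which completes the lower bound. Since $\nu(t)\to\infty$, dominated convergence gives $R_0(t)\to0$.

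Conversely, suppose $\Delta^*(t)\to0$. On the two-agent network $\bar x(t)$ converges in mean square, so $\sum_ta^2(t)<\infty$. On every finite network, $E\delta_i^2(t)\le4\Delta^*(t)$. Theorem 3.1 then gives $R_0(t)\to0$, and hence $\nu(t)\to\infty$. □

*Remark 3:* For fixed $N$, sufficiency of conditions like (10) follows from the estimates in [6], [18]. What Theorem 3.2 adds is uniformity in $N$ and the exact order (11). This order lets us optimize the gain.

*Theorem 3.3:* Assume B1)–B3), and let $T_{m+1}-T_m\asymp(1+T_m)^\beta$ with $0\le\beta<1/2$. Put $\alpha=(1-2\beta)/5$. The gain
$$a(t)=\tfrac12(t+1)^{-(3-\beta)/5}$$
achieves uniform mean square average-consensus with $\Delta^*(t)\asymp t^{-\alpha}$. No gain sequence in $(0,1/2]$, monotone or not, gives $\Delta^*(t)=o(t^{-\alpha})$.

*Proof:* For the stated gain, $\sum_{s\ge t}a^2(s)\asymp t^{-\alpha}$. For large $t$, the interval $[\lceil t/2\rceil,t)$ contains at least $ct^{1-\beta}$ windows. Thus
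$$\nu(t)-\nu(\lceil t/2\rceil)\ge ct^{1-\beta-(3-\beta)/5}=ct^{2\alpha}.$$
Splitting the sum in $R_0(t)$ at $\lceil t/2\rceil$ gives $R_0(t)=O(t^{-\alpha})$. The first claim follows from Theorem 3.2.

Suppose some gain gives $\Delta^*(t)=o(t^{-\alpha})$. By (11), $\sum_{s\ge t}a^2(s)=o(t^{-\alpha})$. There are $O(2^{j(1-\beta)})$ windows starting in $[2^j,2^{j+1})$, each of length at least $c2^{j\beta}$. Also, $\mu_m^2\le|I_m|^{-1}\sum_{s\in I_m}a^2(s)$. By the Cauchy–Schwarz inequality, the sum of $\mu_m$ over these windows is
$$o\big(2^{j(1-2\beta-\alpha)/2}\big)=o(2^{2\alpha j}).$$
Hence $\nu(t)=o(t^{2\alpha})$ and $t^\alpha R_0(t)\to\infty$. This contradicts (11). □

We now specialize to the uniform joint connectivity of [1].

**B4)** $T_m=mh$ for an integer $h\ge1$, and $a(t)$ is nonincreasing.

Define
$$\tau(t)=\sum_{s=0}^{t-1}a(s),\qquad Q(t)=\sum_{s=0}^{t-1}a^2(s),\qquad F(t)=\frac{1+Q(t)}{\sqrt{1+\tau(t)}}.$$

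*Theorem 3.4:* Under B1)–B4), $\Delta_\infty(t)\asymp F(t)$, with constants depending only on $h,\kappa,\rho,\sigma$. Moreover:

a) Uniform mean square weak consensus holds if and only if $\tau(t)\to\infty$ and $a^2(t)\tau(t)\to0$.

b) Let $r(t)>0$ be nonincreasing. Some nonincreasing gain gives $\Delta_\infty(t)=O(r(t))$ if and only if $\sum_{t\ge1}t^{-2}r^{-4}(t)<\infty$.

*Proof:* Mark the last instant of each window. In $[s,t)$, at most $h-1$ instants have no marked instant of $[s,t)$ at or before them. Every other gain is at most the latest marked gain, and each marked gain is used at most $h$ times. Therefore
$$1+\nu(t)-\nu(s)\le1+\tau(t)-\tau(s)\le h\big(1+\nu(t)-\nu(s)\big).\tag{12}$$
Together with Lemma A.1 in Appendix A, this gives
$$\frac{\rho^2+\sigma^2Q(t)}{\sqrt{1+\tau(t)}}\le R_0(t)\le3\sqrt h\,\frac{\rho^2+\sigma^2Q(t)}{\sqrt{1+\tau(t)}}.$$
The first assertion follows from Theorem 3.1.

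a) If $F\to0$, then $\tau\to\infty$, and $Q(t)\ge a(t)\tau(t)$ gives $a^2\tau\to0$. Conversely, these two conditions imply
$$\frac{Q(t+1)-Q(t)}{\sqrt{\tau(t+1)}-\sqrt{\tau(t)}}=a(t)\big(\sqrt{\tau(t+1)}+\sqrt{\tau(t)}\big)\to0 .$$
The Stolz–Cesàro theorem then gives $F\to0$.

b) Hardy's inequality [21] says that the map $(z_s)\mapsto(t^{-1}\sum_{s=1}^tz_s)$ is bounded on $\ell^2$. So is its adjoint, $(z_s)\mapsto(\sum_{s\ge t}z_s/s)$.

Given a gain, put $z_s=a(s-1)/(1+Q(s))^2$ for $s\ge1$. Then
$$\sum_sz_s^2\le\int_0^\infty(1+x)^{-4}dx,\qquad F^{-2}(t)\le1+\sum_{s=1}^tz_s.$$
Thus $\sum_tt^{-2}F^{-4}(t)<\infty$, which proves necessity.

For sufficiency, take $a(t)=c\sum_{s>t}s^{-2}r^{-2}(s)$, with $c$ so small that $a(0)\le1/2$. The adjoint inequality shows that $Q$ is bounded. Also $\tau(t)\ge ta(t-1)\ge c\,r^{-2}(t)$. Hence $F=O(r)$. □

*Remark 4:* Under B4), (12) reduces (10) to the classical rule $\sum a(t)=\infty$, $\sum a^2(t)<\infty$. By Remark 1, Theorem 3.2 therefore contains [1, Theorem 4.2].

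## IV. Almost Sure Consensus

This section uses B4) and the following strengthening of B3).

**B5)** All inputs are independent. The $\zeta_i$ are copies of a centered variable $\zeta^\circ$ with variance at most $\rho^2$. The $w_{ji}(t)$ are copies of a centered variable $w^\circ$ with variance $\sigma^2>0$. These two distributions are the same for all networks.

We say that $\delta_i(t)\to0$ *uniformly almost surely* on a class of networks if, for every $\varepsilon>0$,
$$\lim_{T\to\infty}\ \sup_{\text{networks},\,i}\ P\Big\{\sup_{t\ge T}|\delta_i(t)|>\varepsilon\Big\}=0.$$
For one network and one agent, this is ordinary almost sure convergence.

*Theorem 4.1:* Under B1), B2), B4) and B5), the following statements are equivalent.

i) $\delta_i(t)\to0$ uniformly almost surely on the finite networks in $\Gamma$.

ii) On every infinite network in $\Gamma$, each $x_i(t)$ converges almost surely to $\theta$.

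iii) $E|\zeta^\circ|^3+E|w^\circ|^3<\infty$, and
$$F(t)\ln\big(2+\tau(t)\big)\to0.\tag{13}$$

When they hold, $\delta_i(t)\to0$ uniformly almost surely on all of $\Gamma$.

Sufficiency rests on the following estimate.

*Lemma 4.1:* Assume B1), B2), B4), B5) and iii). Then $\sum_ta^3(t)<\infty$. Moreover, for each $\varepsilon>0$ there are numbers $\eta(t)$ with $\sum_ta(t)\eta(t)<\infty$ such that
$$E\big(|q^T\delta(t)|-\varepsilon\big)_+\le\eta(t)$$
for every network in $\Gamma$ and every deterministic probability vector $q$.

*Proof:* Condition (13) forces $\tau\to\infty$. Since $a(t)\le Q(t+1)/\tau(t+1)$, it also gives, for large $t$,
$$a^3(t)\le C\int_{\tau(t)}^{\tau(t+1)}\frac{dx}{x\ln^2x}.$$
Thus $\sum_ta^3(t)<\infty$.

By (3), $q^T\delta(t)=\sum_lc_lZ_l$, where the $Z_l$ are the inputs. Assign the noises at time $s$ to layer $s$, and the initial deviations to layer $-1$. Put
$$a(-1)=1,\qquad K_h=K\sqrt h,\qquad g(t,s)=\big(1+\tau(t)-\tau(s+1)\big)^{-1/2}.$$
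The rows of $\Psi$ have absolute sums at most 2. By B1), (7) and (12), the coefficients in layer $s$ satisfy
$$\sum|c_l|\le2a(s),\qquad|c_l|\le K_ha(s)g(t,s).\tag{14}$$
Summing over the layers and using Lemma A.1 and $g\le1$, we obtain
$$\sum_lc_l^2\le CF(t),\qquad\sum_l|c_l|^3\le C(1+\tau(t))^{-1/2}.\tag{15}$$

Let $\varepsilon'=\varepsilon/24$, and let $X_l$ be $c_lZ_l\mathbf 1_{\{|c_lZ_l|\le\varepsilon'\}}$ minus its expectation. Write $S'=\sum_lX_l$ and $S''=q^T\delta(t)-S'$. The series converge absolutely in $L^1$.

*Step 1: The truncated part.* Put $\ell=\ln(2+\tau(t))$ and $\lambda=3\ell/\varepsilon$. We have $|X_l|\le2\varepsilon'$, $EX_l^2\le Cc_l^2$ and $E|X_l|^3\le C|c_l|^3$. Use independence, (15), and the inequality
$$e^x\le1+x+x^2/2+|x|^3e^{|x|}/6,$$
with Fatou's lemma if the sum is infinite. This gives
$$\ln Ee^{\pm\lambda S'}\le C\lambda^2F(t)+C\lambda^3e^{\ell/4}(1+\tau(t))^{-1/2}.$$
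By (13), the right side is at most $\ell$ for $t\ge t_*$, where $t_*$ does not depend on the network or on $q$. Since $(|x|-\varepsilon)_+\le\lambda^{-1}e^{\lambda(|x|-\varepsilon)}$,
$$E(|S'|-\varepsilon)_+\le2\lambda^{-1}e^{-2\ell}\le\varepsilon(2+\tau(t))^{-2}=:\eta'(t),\qquad t\ge t_*.$$
Comparison with an integral shows that $\sum_ta(t)\eta'(t)<\infty$.

*Step 2: The remainder.* Let $Y=|\zeta^\circ|+|w^\circ|$. By (14),
$$E|S''|\le4\sum_{s=-1}^{t-1}a(s)E\big[Y\mathbf 1_{\{K_ha(s)g(t,s)Y>\varepsilon'\}}\big]=:\eta''(t).$$
For any $B\ge0$, the sum of $a(t)$ over those $t>s$ with $1+\tau(t)-\tau(s+1)<B$ is at most $B$. Take $B=(K_ha(s)Y/\varepsilon')^2$ and exchange the sums. We get
$$\sum_ta(t)\eta''(t)\le\frac{4K_h^2}{\varepsilon'^2}\,EY^3\sum_{s\ge-1}a^3(s)<\infty.$$

Set $\eta=\eta'+\eta''$ for $t\ge t_*$. For $t<t_*$, (15) allows $\eta(t)=\sqrt{CF(t)}$. □

*Proof of Theorem 4.1:* Appendix B shows that each of i) and ii) implies iii). Here we assume iii) and prove uniform almost sure convergence on $\Gamma$, which gives both i) and ii).

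Fix a network, an agent $i$, a time $T$ and $\varepsilon>0$. By B1), the $i$th row of $I-L(t)$ is a probability vector $q^T(t)$. Equation (2) reads
$$\delta_i(t+1)=(1-a(t))\delta_i(t)+a(t)q^T(t)\delta(t)+a(t)v(t),$$
where $v(t)=((I-J)\xi(t))_i$. The $v(t)$ are independent and centered. By Minkowski's inequality, $E|v(t)|^3\le8E|w^\circ|^3$.

For $t\ge T$, decompose $\delta_i=y+z$, where $y(T)=0$ and
$$y(t+1)=(1-a(t))y(t)+a(t)v(t),$$
$$z(t+1)=(1-a(t))z(t)+a(t)q^T(t)\delta(t).$$

Convexity gives
$$(|z(t+1)|-\varepsilon)_+\le(|z(t)|-\varepsilon)_++a(t)\big(|q^T(t)\delta(t)|-\varepsilon\big)_+.$$
By Lemma 4.1 and Markov's inequality,
$$P\Big\{\sup_{t\ge T}|z(t)|>2\varepsilon\Big\}\le\frac1\varepsilon\Big(\sqrt{\Delta_\infty(T)}+\sum_{t\ge T}a(t)\eta(t)\Big).\tag{16}$$

To control $y$, let $\psi(x)=(|x|-\varepsilon)_+^3$. Its second derivative $6(|x|-\varepsilon)_+$ is Lipschitz with constant 6. Write $a=a(t)$ and $u=((1-a)|y(t)|-\varepsilon)_+$. If $u>0$, then $|y(t)|-\varepsilon\ge u+a\varepsilon$. Hence, in all cases, $\psi(y(t))\ge u^3+3a\varepsilon u^2$. Taylor's formula at $(1-a)y(t)$ yields
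$$\begin{aligned}E\big[\psi(y(t+1))\mid v(s),\,s<t\big]&\le\psi(y(t))-3a\varepsilon u^2+3a^2uEv^2(t)+a^3E|v(t)|^3\\&\le\psi(y(t))+C_\varepsilon a^3,\end{aligned}$$
where the last step maximizes over $u$.

Thus $\psi(y(t))+C_\varepsilon\sum_{s\ge t}a^3(s)$ is a nonnegative supermartingale. Its maximal inequality gives
$$P\Big\{\sup_{t\ge T}|y(t)|>2\varepsilon\Big\}\le C_\varepsilon\varepsilon^{-3}\sum_{t\ge T}a^3(t).\tag{17}$$
The right sides of (16) and (17) do not depend on the network or the agent. They tend to zero as $T\to\infty$, by Theorem 3.4 and Lemma 4.1. □

*Corollary 4.1:* Assume B1), B2), B4), B5), $\sum_ta(t)=\infty$ and $\sum_ta^2(t)<\infty$. Then $x_i(t)-x^*\to0$ uniformly almost surely on $\Gamma$ if and only if $\zeta^\circ$ and $w^\circ$ have finite third absolute moments. The same holds with $\Gamma$ replaced by its finite networks.

*Proof:* Since $Q$ is bounded and $\tau\to\infty$, (13) holds. By (4) and Kolmogorov's maximal inequality,
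$$P\Big\{\sup_{t\ge T}|\bar x(t)-x^*|>2\varepsilon\Big\}\le\sigma^2\varepsilon^{-2}\sum_{t\ge T}a^2(t).$$
So $x_i-x^*$ tends to zero uniformly almost surely exactly when $\delta_i$ does. Now use Theorem 4.1. □

*Remark 5:* On a single finite network, [1, Theorem 4.3] needs only second moments and permits dependent noises. Corollary 4.1 does not replace that statement. For i.i.d. inputs, it identifies exactly what more is needed for one convergence guarantee to cover all sizes.

## V. Examples

The orders below follow from the theorems, and no simulation is involved. The windows have equal length.

*Example 1:* Let $a(t)=\frac12(t+1)^{-\gamma}$. Theorems 3.2 and 3.4 give the following orders.

| Exponent | $\Delta_\infty(t)$ | $\Delta^*(t)$ |
|---|---|---|
| $0\le\gamma<1/2$ | $t^{(1-3\gamma)/2}$ | (10) fails |
| $\gamma=1/2$ | $t^{-1/4}\ln t$ | (10) fails |
| $1/2<\gamma\le3/5$ | $t^{-(1-\gamma)/2}$ | $t^{-(2\gamma-1)}$ |
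| $3/5\le\gamma<1$ | $t^{-(1-\gamma)/2}$ | $t^{-(1-\gamma)/2}$ |
| $\gamma=1$ | $(\ln t)^{-1/2}$ | $(\ln t)^{-1/2}$ |

Suitably tuned gains of order $1/t$ are optimal for fixed $N$ [6], but uniformly in $N$ they give only a logarithmic rate. Weak consensus holds on each finite network for $0<\gamma\le1$ [1, Theorem 4.1]. It is uniform only for $1/3<\gamma\le1$.

*Example 2:* Let $a(t)=\frac12(t+1)^{-1/3}[\ln(t+3)]^{-\gamma}$ with $\gamma\ge0$, and let the inputs in B5) be Gaussian. Then $F(t)\asymp(\ln t)^{-3\gamma/2}$. For $\gamma>0$, every infinite network in $\Gamma$ converges to $\theta$ in mean square. Almost sure convergence holds on all of them exactly when $\gamma>2/3$.

## VI. Conclusion

For deterministic balanced networks with a uniform cut condition, we have found the worst-case mean square error of the stochastic approximation protocol over all network sizes. This gives necessary and sufficient gain conditions and optimal size-independent rates. For equal windows, nonincreasing gains and i.i.d. inputs, uniform almost sure consensus is characterized by third moments and condition (13). The almost sure criterion for growing windows or dependent inputs is not settled here, and unbalanced and state-dependent topologies are not covered.

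## Appendix A

*Lemma A.1:* Let $a(t)\in(0,1/2]$ be nonincreasing, and let $g(t,s)=(1+\tau(t)-\tau(s+1))^{-1/2}$. For $p\ge1$ and $t\ge1$,
$$\sum_{s=0}^{t-1}a^p(s)g(t,s)\le\frac3{\sqrt{1+\tau(t)}}\sum_{s=0}^{t-1}a^p(s).$$

*Proof:* For $x\in[\tau(s),\tau(s+1)]$, we have $1+\tau(t)-x\le\frac32g^{-2}(t,s)$. Hence
$$\sum_{s=0}^{t-1}a(s)g(t,s)\le\sqrt{\frac32}\int_0^{\tau(t)}\frac{dx}{\sqrt{1+\tau(t)-x}}\le\frac{3\tau(t)}{\sqrt{1+\tau(t)}}.$$
In $s$, the sequence $a^{p-1}(s)$ is nonincreasing and $g(t,s)$ is nondecreasing. Chebyshev's sum inequality with weights $a(s)/\tau(t)$ finishes the proof. □

## Appendix B: Necessity in Theorem 4.1

We may take $\theta=0$. The *line* is the network on $\mathbb Z$ with permanent undirected links of weight $1/3$ between consecutive integers. It belongs to $\Gamma$.

*Lemma B.1:* On the line, let $p_j=\Phi_{ij}(t,s)$ and $u=\tau(t)-\tau(s)$. At least $\sqrt{1+u}/(3K_h)$ sites satisfy $p_j\ge1/(10\sqrt{1+u})$, and $\sum_jp_j^2\ge1/(30\sqrt{1+u})$.

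*Proof:* The vector $p$ is the law of a random walk with mean $i$ and variance $2u/3$. By Chebyshev's inequality, mass at least $5/6$ lies on the sites with $|j-i|\le2\sqrt{1+u}$. There are at most $5\sqrt{1+u}$ such sites, and those below the stated threshold carry mass at most $1/2$. So the sites reaching the threshold carry mass at least $1/3$. Both claims follow, since (7) and (12) give $p_j\le K_h/\sqrt{1+u}$. □

We also use Lévy's inequality [22, Proposition 2.3]: finitely many independent symmetric variables satisfy $P\{\max_l|X_l|>x\}\le2P\{|\sum_lX_l|>x\}$. Let $U=\sum_lc_lZ_l$ be a finite combination of inputs, and let primes denote independent copies. Then
$$P\{|U|>x\}\ge\tfrac12P\{|U-U'|>2x\}\ge\tfrac14P\Big\{\max_l|c_l(Z_l-Z_l')|>2x\Big\}.\tag{B.1}$$

*Proof of necessity:* Suppose iii) fails. Steps 1–4 disprove ii), and Step 5 disproves i).

*Step 1: Bounded $\tau$.* We have $1-a\ge4^{-a}$ on $[0,1/2]$. On the line, the coefficient of $w_{1,0}(0)$ in $x_0(t)$ is therefore at least $a(0)4^{-\tau(\infty)}/3$ for all $t\ge1$. By (B.1), $x_0(t)$ does not tend to zero in probability. In Steps 2–4 we may thus assume $\tau\to\infty$.

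*Step 2: A network with a moving agent.* Let $t_k=\min\{t:\tau(t)\ge k\}$ for $k\ge0$, so that $k\le\tau(t_k)<k+1/2$. Choose integers $j_k$ such that the intervals
$$B_k=[j_k-t_{k+1},\ j_k+t_{k+1}]$$
are disjoint. Add an agent $o$ to the line. During $[t_k,t_{k+1})$, join it only to $j_k$, by an undirected link of weight $1/3$. The network is connected at every instant and belongs to $\Gamma$.

Define
$$\begin{aligned}U_k&=x_o(t_{k+1})-\Phi_{oo}(t_{k+1},t_k)\,x_o(t_k)\\&=\sum_{j\in\mathbb Z}\Phi_{oj}(t_{k+1},t_k)x_j(t_k)+\sum_{s=t_k}^{t_{k+1}-1}a(s)\big(\Phi(t_{k+1},s+1)\xi(s)\big)_o.\end{aligned}$$
Information travels one link per step, and no site of $B_k$ is joined to $o$ before $t_k$. So $U_k$ involves only the initial states of sites in $B_k$, the noises they receive, and the noises received by $o$ during $[t_k,t_{k+1})$. Hence the $U_k$ are independent. For the same reason, $x_{j_k}(t_k)$ has the same expression as on the line.

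Counting paths with a single move gives
$$\Phi_{oj_k}(t_{k+1},t_k)\ge\frac13\sum_{s=t_k}^{t_{k+1}-1}a(s)\prod_{v=t_k}^{t_{k+1}-1}(1-a(v))\ge\frac16\,4^{-3/2}=\frac1{48}.$$
All coefficients are nonnegative. Consequently, the coefficient of any input in $U_k$ is at least $1/48$ of its coefficient in $x_{j_k}(t_k)$, and at most its coefficient in $x_o(t_{k+1})$.

It suffices to find $\varepsilon>0$ with
$$\sum_kP\{|U_k|>\varepsilon\}=\infty.\tag{B.2}$$
Indeed, the second Borel–Cantelli lemma then gives $\limsup_t|x_o(t)|\ge\varepsilon/2$ almost surely.

*Step 3: An infinite third moment.* Let $Z$ be one of $\zeta^\circ,w^\circ$, with $E|Z|^3=\infty$. Apply Lemma B.1 with $t=t_k$, taking $s=0$ for initial states and $s=1$ for the noises at time 0. For $k\ge1$, it shows that $U_k$ contains at least $c\sqrt k$ independent copies of $Z$ with coefficients at least $c/\sqrt k$. By (B.1),
$$P\{|U_k|>1\}\ge\tfrac14\big(1-e^{-c\sqrt k\,\pi_k}\big),\qquad\pi_k=P\{|Z-Z'|>2\sqrt k/c\}.$$
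Since $E|Z-Z'|^3=\infty$, we have $\sum_k\sqrt k\,\pi_k=\infty$. As $1-e^{-x}\ge\frac12\min\{1,x\}$, (B.2) follows.

*Step 4: Failure of (13).* Since $\tau\to\infty$ and $Q$ is nondecreasing, there are infinitely many $m$ with $Q(t_m)\ge c\sqrt m/\ln m$. Fix a large such $m$, and let $2m\le k\le3m$.

Consider the noises received before time $t_m$. By (14) and Step 2, their coefficients in $U_k$ are at most $K_h/\sqrt m$. By Lemma B.1 and Step 2, the squares of these coefficients sum to at least
$$cQ(t_m)/\sqrt m\ge c_1^2/\ln m,$$
where $c_1>0$ does not depend on $m$ or $k$.

Put $n=\lfloor(\ln m)/2\rfloor$ and $d=c_1/\ln m$. The sum of squares is at least $2nd^2$, and for large $m$ each square is at most $d^2$. Greedy selection therefore gives $n$ disjoint groups of these noises, each with squared coefficient sum in $[d^2,2d^2]$.

In each group, the ratio of the largest coefficient to the Euclidean norm of the coefficients is at most $K_h/(d\sqrt m)$, which tends to zero. By the Lindeberg central limit theorem, the standardized contribution of the group to $U_k-U_k'$ is asymptotically normal, uniformly over the groups and $k$. Its standard deviation is at least $\sigma d$, and a standard normal variable exceeds $1/2$ with probability greater than $0.3$. So, for large $m$, each contribution exceeds $\sigma d/2$ with probability at least $1/4$.

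The groups are independent. The rest of $U_k-U_k'$ is symmetric and independent of them. Thus
$$P\{U_k-U_k'>n\sigma d/2\}\ge\tfrac12\,4^{-n}\ge\tfrac12m^{-0.7}.$$
For large $m$, $n\sigma d/2\ge c_1\sigma/8$. With $\varepsilon=c_1\sigma/16$, (B.1) gives
$$\sum_{k=2m}^{3m}P\{|U_k|>\varepsilon\}\ge\tfrac14m^{0.3}.$$
This holds for infinitely many $m$, which proves (B.2).

*Step 5: Finite networks.* In each case above we have a network, an agent $i$, and numbers $\varepsilon,p>0$ such that $P\{\limsup_t|x_i(t)|>2\varepsilon\}>2p$. Given $T$, choose $T'$ with
$$P\Big\{\max_{T\le t\le T'}|x_i(t)|>2\varepsilon\Big\}>2p.$$
Replace $\mathbb Z$ by a ring on $\{-n,\dots,n\}$. If $o$ is present, stop moving it after time $T'$. For large $n$, this is a finite network in $\Gamma$, and the law of $(x_i(t))_{t\le T'}$ is unchanged.

For each $t\le T'$,
$$E\bar x^2(t)\le\frac{\rho^2+\sigma^2Q(T')}{2n+1}\to0\qquad(n\to\infty).$$
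Hence $P\{\sup_{t\ge T}|\delta_i(t)|>\varepsilon\}\ge p$ for large $n$. Since $T$ is arbitrary, i) fails. □
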